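\documentclass{article}
\usepackage{times,fullpage,parskip,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\mis}{\operatorname{mis}}

\title{The Learning Curves of Pure Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal distribution-dependent learning rate of every concept class under pure differential privacy, in the realizable setting. Suppose that only the labels are sensitive, or that all the data is sensitive and the learner also receives unlabeled examples. Then exactly five rates occur: $e^{-n}$, $e^{-o(n)}$, $1/n$, $\log(n)/n$, and arbitrarily slow. We characterize each case combinatorially. The second and fourth rates do not occur without privacy. Approximate privacy removes the second but not the fourth.

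When all the data is sensitive and there are no unlabeled examples, a class admits a rate if and only if its pointwise closure is countable, and the optimal rate is then $e^{-n}$ or $e^{-o(n)}$. These results answer, for pure privacy, a question of Bousquet, Kaplan, Kontorovich, Mansour, Moran, Sadigurschi and Stemmer.
\end{abstract}

\section{Introduction}

A private learner must generalize from its training data while revealing little about any one record. The standard formalization is the following.

\begin{definition}[\cite{DMNS}]
A randomized algorithm $\alg$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[\alg(S)\in E]\le e^\eps\Pr[\alg(S')\in E]+\delta$ for all neighboring inputs $S,S'$ and all events $E$. Privacy is \emph{pure} if $\delta=0$.
\end{definition}

In the distribution-free PAC model this requirement is costly. Thresholds on the real line cannot be learned privately \cite{ALMM}, and already in VC dimension two the sample complexity can exceed the Littlestone dimension \cite{ST}. Bousquet et al.~\cite{source} proposed to let the guarantees depend on the data distribution. They constructed private learners that are consistent for every distribution, and showed that with enough unlabeled data a VC class needs few labels. Their first open question asks which \emph{rates} private learners can achieve.

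Without privacy, the optimal rate of every class is $e^{-n}$, $1/n$, or arbitrarily slow \cite{BHMvY}. We give the corresponding classification under pure privacy.

\subsection{Making the setting explicit}

Let $\X$ be a Polish space and $\HH\subseteq\{0,1\}^\X$ a class with at least three members. As in \cite{BHMvY}, we assume that $\HH=\{h(\theta,\cdot)\}_{\theta\in\Theta}$ for a Polish space $\Theta$ and a Borel map $h$. A distribution $P$ on $\X\times\{0,1\}$ is \emph{realizable} if $\inf_{h\in\HH}\err_P(h)=0$, where $\err_P(g)=\Pr_{(x,y)\sim P}[g(x)\ne y]$. A learner outputs a description of a classifier, which need not belong to $\HH$. Descriptions lie in a standard Borel space, and the learner and the evaluation map are universally measurable. We fix $0<\eps\le1$, and logarithms are natural.

\begin{definition}[Three models]
In each model the learner receives $n$ independent examples from $P$.
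\begin{enumerate}
\item \emph{Supervised learning.} Neighboring inputs differ in one example.
\item \emph{Label privacy.} Neighboring inputs differ in one label.
\item \emph{Semi-supervised learning.} The learner also receives $m$ independent unlabeled examples. Neighboring inputs differ in one example, labeled or unlabeled.
\end{enumerate}
The \emph{learning curve} $e_n(P)$ is the expected error of the output. In the third model it is the $\limsup$ of the expected error as $m\to\infty$.
\end{definition}

Thus the third model counts labels and, as in \cite{source}, lets the required number of unlabeled examples depend on $P$.

\begin{definition}[Optimal rates, following \cite{BHMvY,HM}]
Fix a model, and consider only its private learners. The constants $C,c>0$ may depend on $P$.
\begin{itemize}
\item The \emph{optimal rate is $R$} if some learner has $e_n(P)\le CR(cn)$ for every realizable $P$ and all large $n$, while every learner has a realizable $P$ with $e_n(P)\ge CR(cn)$ infinitely often.
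\item The \emph{optimal rate is $e^{-o(n)}$} if for every $\psi(n)=o(n)$ some learner has $e_n(P)\le Ce^{-\psi(n)}$ for every realizable $P$, while every learner has a realizable $P$ with $\limsup_n\frac1n\log e_n(P)=0$.
\item Rates are \emph{arbitrarily slow} if for every $R(n)\to0$, every learner has a realizable $P$ with $e_n(P)\ge R(n)$ infinitely often.
\end{itemize}
\end{definition}

The classification uses three types of trees.

\begin{definition}[Trees \cite{BHMvY,HKMV}]\label{def:trees}
A node at depth $t\ge1$ carries a tuple $x\in\X^{k_t}$ and a \emph{pattern set} $\Pi\subseteq\{0,1\}^{k_t}$, and has one child for each $\pi\in\Pi$. The allowed pattern sets depend on the type.
\begin{itemize}
\item \emph{Littlestone:} $k_t=1$ and $\Pi=\{0,1\}$.
\item \emph{Star:} $k_t=t+1$ and $\Pi$ consists of the $k_t$ vectors at Hamming distance one from some center $y$.
\item \emph{VCL:} $k_t=t+1$ and $\Pi=\{0,1\}^{k_t}$.
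\end{itemize}
The class $\HH$ \emph{has} an infinite tree if, for every finite path from its root, a single $h\in\HH$ labels each tuple on the path by the pattern chosen there.
\end{definition}

Deleting children and points turns a VCL tree into a star tree, and a star tree into a Littlestone tree.

\subsection{Our results}

\subsubsection{Label privacy and semi-supervised learning}

\begin{theorem}\label{thm:main}
Under pure privacy, in both the label-private and the semi-supervised model, the optimal rate of $\HH$ is
\begin{enumerate}
\item $e^{-n}$, if $\HH$ is finite;
\item $e^{-o(n)}$, if $\HH$ is infinite but has no infinite Littlestone tree;
\item $1/n$, if $\HH$ has an infinite Littlestone tree but no infinite star tree;
\item $\log(n)/n$, if $\HH$ has an infinite star tree but no infinite VCL tree;
\item arbitrarily slow, if $\HH$ has an infinite VCL tree.
\end{enumerate}
\end{theorem}

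Privacy therefore splits each of the two nontrivial cases of \cite{BHMvY} in two. Only one of these splits is due to purity.

\begin{theorem}\label{thm:approx}
Suppose that $\delta(n)\le n^{-a}$ for some $a>0$, and that $\log(1/\delta(n))=o(n)$. Under $(\eps,\delta(n))$-privacy, Theorem~\ref{thm:main} holds with one change: the optimal rate in case 2 is $e^{-n}$.
\end{theorem}

All the lower bounds hold even for learners that know the marginal distribution and protect only the labels.

\subsubsection{Supervised learning}

Let $\overline\HH$ be the set of functions that agree, on each finite subset of $\X$, with some member of $\HH$.

\begin{theorem}\label{thm:sup}
Under pure privacy in the supervised model, the optimal rate is $e^{-n}$ if $\overline\HH$ is finite and $e^{-o(n)}$ if $\overline\HH$ is countably infinite. Otherwise rates are arbitrarily slow, even with $m(n)$ additional private unlabeled examples for any fixed function $m$.
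\end{theorem}

So in Theorem~\ref{thm:main} the number of unlabeled examples must, in general, depend on the distribution. Here are some examples under pure privacy.

\begin{center}
\begin{tabular}{lccc}
\toprule
Class & No privacy & Label-private or semi-supervised & Supervised\\
\midrule
Singletons on $\N$ & $e^{-n}$ & $e^{-o(n)}$ & $e^{-o(n)}$\\
Singletons on $\R$ & $e^{-n}$ & $e^{-o(n)}$ & arbitrarily slow\\
Thresholds on $\R$ & $1/n$ & $1/n$ & arbitrarily slow\\
Halfplanes in $\R^2$ & $1/n$ & $\log(n)/n$ & arbitrarily slow\\
\bottomrule
\end{tabular}
\end{center}

Thresholds realize no star on three points, since two of its patterns would be incomparable. Halfplanes have an infinite star tree. Indeed, take an open set of halfplanes containing $\{v\le au+b\}$, and $k$ points on the parabola $v=au+b+\sigma u^2$ with $u\in[0,1]$. For small $\sigma>0$, the slightly raised tangents stay in the open set and cut off one point each. Each child again leaves an open set of halfplanes.

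\paragraph{What is not proved here.}
We do not treat agnostic learning, or the supervised model under approximate privacy. Our learners are not computationally efficient, and we obtain no new distribution-free bounds.

\subsection{Related work}

The closest result is the semi-supervised learner of \cite{source}. It uses approximate privacy, handles VC classes on $\R^d$ when the marginal has a density, and has error of order $\log(n)/n$. It builds on learners that use public unlabeled data \cite{BNS16,ABM}. Theorem~\ref{thm:main} removes these three restrictions and shows exactly when the logarithm is needed. Consistency under pure privacy, without rates for general classes, is known in separable metric spaces even in the local model \cite{GKW}.

Several ingredients come from earlier work. Games and pattern avoidance are from \cite{BHMvY}. Star trees were introduced for active learning \cite{HKMV}, and Lemma~\ref{lem:star} adapts the bound on disagreement regions in \cite{HY}. Chaudhuri and Hsu \cite{CH} related label privacy to local packing numbers. Lower bounds with a fixed marginal were obtained in \cite{BHMST} through ``indifferent'' trees, whose role is played here by Lemma~\ref{lem:K}. The proof of Theorem~\ref{thm:sup} starts from the representation of a purely private learner by a prior \cite{BNS13} and the minimax argument of \cite{FX}. The rates $\log(n)/n$ and $e^{-o(n)}$ have appeared for other reasons, for empirical risk minimization \cite{HX} and agnostic learning \cite{HM} respectively.

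\section{Preliminaries}

A realizable $P$ is determined by its marginal $D$ and a Borel target $f$ with $y=f(x)$ almost surely. We write $\|g-g'\|=D(g\ne g')$ and $\err(g)=\|g-f\|$. Constants in asymptotic notation may depend on $P$, $\HH$ and $\eps$.

\subsection{Preliminaries from differential privacy}

We use \emph{group privacy}: if $S$ and $S'$ are at most $s$ neighboring steps apart, then
\begin{equation}\label{eq:group}
\Pr[\alg(S)\in E]\le e^{\eps s}\big(\Pr[\alg(S')\in E]+s\delta\big).
\end{equation}
A \emph{weighted list} is a sequence of classifiers with positive summable weights $w(g)$. The \emph{exponential mechanism} selects an entry with probability proportional to $w(g)e^{-\eps\mis_S(g)/2}$, where $\mis_S(g)$ counts the mistakes of $g$ on $S$. For a fixed list it is $(\eps,0)$-private \cite{MT}. On an empty list it outputs the constant $0$. Put $\kappa=1-e^{-\eps/2}$.

\begin{lemma}\label{lem:em}
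Fix a weighted list and an entry $g_0$. Let $\hat g$ be the output on $S\sim P^n$.
\begin{enumerate}
\item For every entry $g$, \ $\Pr[\hat g=g,\ \mis_S(g_0)=0]\le \frac{w(g)}{w(g_0)}e^{-\kappa n\err(g)}$.
\item With $Z=\sum_g w(g)e^{-\kappa n\err(g)/2}$,
\[
\E\err(\hat g)\le\frac{2}{\kappa n}\Big(\log\frac{Z}{w(g_0)}+\frac{\eps n\err(g_0)}2\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\E e^{-\eps\mis_S(g)/2}=(1-\kappa\err(g))^n\le e^{-\kappa n\err(g)}$, and the normalizing sum is at least $w(g_0)e^{-\eps\mis_S(g_0)/2}$. This gives the first claim. For the second, Jensen's inequality gives, for fixed $S$,
\[
\frac{\kappa n}{2}\E[\err(\hat g)\mid S]\le\log\sum_g w(g)e^{-\eps\mis_S(g)/2+\kappa n\err(g)/2}-\log w(g_0)+\frac{\eps\mis_S(g_0)}2 .
\]
Average over $S$, and move the expectation inside the first logarithm by concavity.
\end{proof}

\subsection{Preliminaries from learning theory}

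\begin{theorem}[Sauer's lemma and Haussler's bound \cite{Haussler}]\label{thm:pack}
Let $Y\subseteq\{0,1\}^N$ have VC dimension less than $k$. Then $|Y|\le(N+1)^k$. If any two members of $Y$ differ in at least $\beta N$ positions, where $0<\beta\le1$, then $|Y|\le ek(2e/\beta)^{k-1}$.
\end{theorem}

Each type of tree defines a game. In round $t$, an adversary presents a tuple $x_t\in\X^{k_t}$ and a pattern set $\Pi_t$ of that type, and a responder chooses $\pi_t\in\Pi_t$. The responder wins once no $h\in\HH$ satisfies $h(x_s)=\pi_s$ for all $s\le t$. A winning strategy for the adversary is an infinite tree. The responder has finitely many moves in each round, and its winning set is coanalytic and decided in finite time. Hence \cite[Theorem B.1]{BHMvY} gives the following.

\begin{theorem}[\cite{BHMvY}]\label{thm:game}
If $\HH$ has no infinite tree of a given type, then the responder has a universally measurable winning strategy in the corresponding game.
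\end{theorem}

\begin{definition}
A \emph{rule} of arity $k$ is a universally measurable map $F$ that assigns to each $x\in\X^k$ a nonempty set $F(x)\subseteq\{0,1\}^k$ of \emph{forbidden} patterns. A labeling of a sequence of points is \emph{admissible} if no ordered $k$-tuple of distinct positions receives a forbidden pattern. The rule is \emph{valid} if $f(x)\notin F(x)$ for $D^k$-almost every $x$.
\end{definition}

The admissible labelings of any sequence have VC dimension less than $k$. If $F$ is valid, then the true labeling of a random sample is almost surely admissible. The one-inclusion algorithm \cite{HLW} turns this into a classifier.

\begin{theorem}[{\cite[Section 5]{BHMvY}}]\label{thm:oig}
Given a rule $F$ of arity $k$, a sequence $U\in\X^N$ and $y\in\{0,1\}^N$, one can define a classifier $g_{F,U,y}$, in a universally measurable way, such that $\E_{U\sim D^N}\err(g_{F,U,f(U)})\le k/(N+1)$ whenever $F$ is valid.
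\end{theorem}

\section{Rules from Unlabeled Data}

For finite $\HH$, run the exponential mechanism on $\HH$ with unit weights. Some member has error zero, so Lemma~\ref{lem:em}(1) gives the rate $e^{-n}$ in all three models. For the remaining upper bounds of Theorem~\ref{thm:main}, fix a type for which $\HH$ has no infinite tree, and a strategy from Theorem~\ref{thm:game}.

The position after $t-1$ rounds defines a rule of arity $k_t$: let $F(x)$ be the set of responses to the moves $(x,\Pi)$, over all allowed $\Pi$. Thus $F(x)$ meets every allowed pattern set. For the Littlestone type, $F$ forbids exactly one label at each point. We write $u_F$ for the classifier that predicts the other label.

A \emph{random rule} is generated as follows. Draw a depth $t\ge1$ with probability $2^{-t}$. Play $t-1$ rounds in which the adversary draws $x_s\sim D^{k_s}$ and a uniformly random $\Pi_s$. Return the resulting rule. No labels are used.

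\begin{lemma}\label{lem:valid}
For every realizable $P$, a random rule is valid with positive probability.
\end{lemma}

\begin{proof}
Suppose not. Consider the sequences of $t$ adversary moves that either lead to a valid rule, or contain points on which no single $h\in\HH$ agrees with $f$. The first kind has measure zero by assumption, and the second because $\inf_h\err(h)=0$. Let $N_t$ be a Borel null set containing both.

Call a sequence of $t$ moves \emph{generic} if it is not in $N_t$ and, for every $t'>t$, almost none of its extensions is in $N_{t'}$. The empty sequence is generic. By Fubini's theorem, so is almost every one-move extension of a generic sequence.

The rule of a generic sequence is invalid. So the moves $(x,\Pi)$ to which the strategy responds with $f(x)$ have positive measure, and one of them gives a generic extension. Repeating this yields an infinite play in which every response agrees with $f$. Every finite part of the play is consistent with a member of $\HH$, so the responder never wins. This is a contradiction.
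\end{proof}

Fix a depth $t_0$ at which a random rule is valid with positive probability, and put $k_*=k_{t_0}$. In a sequence of independent random rules, let $r_*$ be the index of the first valid rule of depth $t_0$. It is a geometric random variable.

\begin{lemma}\label{lem:star}
Let $F$ be a rule of arity $k$ from the star game, and let $y_0$ be any labeling of a sequence $U$. There is a set of at most $(k-1)h$ positions outside which all admissible labelings within Hamming distance $h$ of $y_0$ agree with $y_0$.
\end{lemma}

\begin{proof}
Associate with each such labeling the set of positions where it differs from $y_0$. Take a minimal subfamily of these sets with the same union. Each set in it contains a position that belongs to no other. If there were $k$ sets, their labelings would realize a whole star on these $k$ positions. This is impossible, since $F$ forbids a pattern of every star.
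\end{proof}

For the Littlestone type we need one more observation. Let $p>0$ be the probability that a random rule is valid. Choose $\gamma>0$ with $\Pr[0<\err(u_F)<\gamma]\le p/8$. Call a rule \emph{near} if $0<\err(u_F)<\gamma$, and \emph{far} if $\err(u_F)\ge\gamma$. By the Chernoff bound, with probability $1-e^{-\Omega(N)}$,
\begin{equation}\label{eq:popular}
\text{among $N$ random rules, at least $pN/2$ are valid and at most $pN/4$ are near.}
\end{equation}
Given $0\le\psi(n)=o(n)$, we put $\lambda=\sqrt{n(1+\psi(n)+\log n)}$. Then $\lambda=o(n)$ and $\psi(n)+\log n=o(\lambda)$.

\section{Semi-Supervised Learning}\label{sec:semi}

Let $\G=\{g_1,g_2,\dots\}$ enumerate the indicators of the algebra generated by a countable base of $\X$. For every $D$, these classifiers approximate every measurable classifier arbitrarily well. Write $\G_M=\{g_1,\dots,g_M\}$. The learner uses its unlabeled data to release a weighted list of members of $\G$, and then uses its labels to select one.

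\begin{algorithm}[h]
\caption{\texttt{BuildList}$(n,M)$}
\begin{algorithmic}[1]
\State Input: $2nM^2$ unlabeled points.
\State Set $\eta=e^{-n}$ for the Littlestone type, and $\eta=1/n$ otherwise.
\State Generate random rules $F_1,\dots,F_n$ from disjoint points, capping each depth at $M$.
\State Let $U$ consist of $M$ further points, and let $\rho$ be the normalized Hamming distance on $U$.
\For{$r=1,\dots,n$}
\State Let $Y_r$ be the set of labelings of $U$ that are admissible for $F_r$.
\State Among the $g\in\G_M$ with $\rho(g,Y_r)\le\eta$, greedily choose a maximal set $L_r$ with pairwise $\rho>4\eta$.
\EndFor
\State Return the concatenation of $L_1,\dots,L_n$, giving each member of $L_r$ the weight $w_r$ of \eqref{eq:weights}.
\end{algorithmic}
\end{algorithm}

Let $k$ be the arity of $F_r$, and let $q_r$ be the fraction of indices $r'$ with $Y_{r'}=Y_r$. The weights are
\begin{equation}\label{eq:weights}
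w_r=\begin{cases}
e^{\lambda q_r}&\text{Littlestone},\\
r^{-2}B_k^{-1},\quad\text{where } B_k=\sum_{j\ge1}(9kj)^ke^{-\kappa(j-1)/2}&\text{star},\\
r^{-2}(9kn)^{-k}&\text{VCL}.
\end{cases}
\end{equation}
For fixed $n$ and $M$ there are finitely many possible outputs. Denote their set by $\mathcal W_{n,M}$.

\begin{algorithm}[h]
\caption{\texttt{SemiLearn}}\label{alg:semi}
\begin{algorithmic}[1]
\State Input: a labeled sample $S$ of size $n$, and $m$ unlabeled points.
\State Take the largest $M$ for which the unlabeled points contain $J=\lceil M|\mathcal W_{n,M}|/\eps\rceil$ disjoint blocks of size $2nM^2$. If there is none, return the constant $0$.
\State With probability $1/M$, let $W$ be uniform in $\mathcal W_{n,M}$. Otherwise let $W$ be the output of \texttt{BuildList} on a uniformly random one of the $J$ blocks.
\State Return the output of the exponential mechanism on $W$ and $S$.
\end{algorithmic}
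\end{algorithm}

\begin{theorem}
Algorithm~\ref{alg:semi} is $(\eps,0)$-differentially private.
\end{theorem}

\begin{proof}
Every value of $W$ has probability at least $1/(M|\mathcal W_{n,M}|)$. Changing an unlabeled point changes this probability by at most $1/J$, hence by a factor of at most $1+\eps$. The last step is then post-processing. Changing a labeled example does not affect $W$, and the exponential mechanism is private.
\end{proof}

\begin{theorem}\label{thm:semi}
For every realizable $P$, Algorithm~\ref{alg:semi} has $e_n(P)=O(e^{-\psi(n)})$ for the Littlestone type, $O(1/n)$ for the star type, and $O(\log(n)/n)$ for the VCL type.
\end{theorem}

\begin{proof}
Fix $n$ and let $m\to\infty$, so that $M\to\infty$. We may ignore events of vanishing probability, and therefore assume the following.
\begin{itemize}
\item The list $W$ comes from \texttt{BuildList}, and no depth is capped.
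\item Some $g\in\G_M$ has $\err(g)\le\eta/2$.
\item We have $f(U)\in Y_r$ for every valid $F_r$.
\item The distance $\rho$ is within $\eta/2$ of the true distance on all pairs from $\G_M\cup\{f\}$. This follows from Hoeffding's inequality and a union bound over $O(M^2)$ pairs.
\item For the Littlestone type, the last statement also covers the classifiers $u_{F_r}$, and two of these agree on $U$ exactly when they agree almost everywhere.
\end{itemize}
If $F_r$ is valid, then the classifier in the second item is within $\eta$ of $Y_r$. By maximality, $L_r$ has a member within $\rho$-distance $5\eta$ of $f$, and so of error at most $6\eta$. For any $r$, replacing each member of $L_r$ by a nearest labeling in $Y_r$ gives labelings at pairwise distance more than $2\eta$.

\emph{VCL type.} Theorem~\ref{thm:pack} gives $|L_r|\le(9kn)^k$. So the quantity $Z$ of Lemma~\ref{lem:em} is at most $\sum_r r^{-2}<2$.

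\emph{Star type.} Consider the members of $L_r$ with error at most $j\eta$, where $j\ge1$. Their labelings are within distance $3j\eta$ of $f(U)$. By Lemma~\ref{lem:star}, they agree outside a fraction $3kj\eta$ of the positions. On those positions, their pairwise relative distance is at least $2/(3kj)$. By Theorem~\ref{thm:pack}, there are at most $ek(3ekj)^{k-1}\le(9kj)^k$ of them. Grouping the members by their error gives
\[
\sum_{g\in L_r}e^{-\kappa n\err(g)/2}\le B_k .
\]
This holds whether or not $F_r$ is valid, so again $Z<2$.

For these two types, apply Lemma~\ref{lem:em}(2) to a member of $L_{r_*}$ with error at most $6/n$. We obtain
\[
e_n(P)\le\Pr[r_*>n]+\frac2{\kappa n}\big(\log2+2\E\log r_*+\log B+3\eps\big),
\]
where $B=B_{k_*}$ for the star type and $B=(9k_*n)^{k_*}$ for the VCL type. Since $r_*$ is geometric, both bounds follow.

\emph{Littlestone type.} Each $L_r$ has at most one member, and that member is within $2\eta$ of $u_{F_r}$. Under \eqref{eq:popular}, valid rules have $q_r\ge p/2$ and near rules have $q_r\le p/4$. Let $g_0$ come from a valid rule. It errs on $S$ with probability at most $2n\eta$. Lemma~\ref{lem:em}(1) gives
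\begin{equation}\label{eq:lit}
e_n(P)\le e^{-\Omega(n)}+2(n+1)\eta+ne^{-\lambda p/4}+ne^{\lambda-\kappa n(\gamma-2\eta)},
\end{equation}
where the last two terms account for near and far rules. By the choice of $\lambda$, this is $O(e^{-\psi(n)})$.
\end{proof}

\paragraph{Approximate privacy.}
Only the term for near rules in \eqref{eq:lit} fails to decay exponentially. Take $\psi(n)=\log(1/\delta(n))$. Before sampling, discard every entry whose selection probability is less than $\delta/(4n)$ times the largest. There are at most $n$ entries, so on every input this changes the output law by at most $\delta/4$ in total variation. The resulting learner is $(\eps,\delta)$-private, since $(1+e^\eps)/4\le1$.

For large $n$ we have $e^{-\lambda p/4}<\delta/(4n)$. So under \eqref{eq:popular}, all entries from near rules are discarded whenever $g_0$ makes no mistakes. The other selection probabilities at most double. Hence $e_n(P)=e^{-\Omega(n)}$.

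\section{Label Privacy}\label{sec:label}

When the points are public, no additional unlabeled data is needed.

\begin{theorem}\label{thm:label}
The three bounds of Theorem~\ref{thm:semi} are achieved by $(\eps,0)$-label-private learners. For the Littlestone type, the rate $e^{-n}$ is achieved with $(\eps,\delta(n))$-label privacy whenever $\log(1/\delta(n))=o(n)$.
\end{theorem}

\begin{proof}
Split the sample into parts $S_1,S_2,S_3$ of size $N=\lfloor n/3\rfloor$. Use the points of $S_1$ to generate random rules $F_1,F_2,\dots$ in order. Charge each rule one unit plus the number of points it uses, and keep the longest prefix of total charge at most $N$. The total charge up to $r_*$ has finite expectation by Wald's identity. So $F_{r_*}$ is kept except with probability $O(1/n)$.

Let $U$ be the points of $S_2$, and let $Y_r$ be the labelings of $U$ admissible for $F_r$. Each learner below accesses the labels through a single exponential mechanism, whose candidates and weights depend only on the points. It is therefore label-private.

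\emph{Littlestone type.} With probability $1-e^{-\Omega(n)}$, the first $\lfloor N/4\rfloor$ rules are kept, since their charges are geometric with mean two. Group these rules by the labeling that $u_{F_r}$ gives to $U$. Select a group with probability proportional to $e^{\lambda q-\eps h/2}$, where $q$ is its share of the rules and $h$ is its number of mistakes on $S_2$. Output the majority vote of its classifiers.

With probability $1-e^{-\Omega(n)}$, \eqref{eq:popular} holds for these rules and every far rule makes at least $\gamma N/2$ mistakes. The group with no mistakes then has a strict majority of valid rules, so its vote has error zero. Every other group has $q\le p/4$ or $h\ge\gamma N/2$. The expected error is thus at most
\[
e^{-\Omega(n)}+ne^{-\lambda p/4}+ne^{\lambda-\eps\gamma N/4}=O(e^{-\psi(n)}).
\]
Discarding unlikely groups, as in Section~\ref{sec:semi}, removes the middle term under approximate privacy.

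\emph{VCL type.} List the classifiers $g_{F_r,U,y}$ of Theorem~\ref{thm:oig}, for all kept rules $F_r$ and all $y\in Y_r$. Give them weights $r^{-2}(N+1)^{-k}$, where $k$ is the arity of $F_r$. The total weight is less than two. Run the exponential mechanism on $S_3$. Lemma~\ref{lem:em}(2), with $g_0=g_{F_{r_*},U,f(U)}$, gives expected error $O(\log(n)/n)$.

\emph{Star type.} For a rule $F_r$ of arity $k$, put
\[
w_r=\frac1{r^2B'_k},\qquad B'_k=\sum_{h\ge0}6k(h+1)(hk+1)^ke^{-\eps h/2}.
\]
Select a pair $(r,y)$ with $y\in Y_r$ with probability proportional to $w_re^{-\eps h/2}$, where $h$ is the Hamming distance from $y$ to the labels of $S_2$. To classify a point $x$, compute for each label $b$ the least number of positions of $(U,y)$ that must be deleted so that the rest, together with $(x,b)$, is admissible for $F_r$. Predict a label with the smaller count.

Fix a rule of arity $k$ and an integer $h\ge0$. Say that $x$ is \emph{$h$-bad} if some admissible labeling within distance $h$ of $f(U)$ leads to a wrong prediction at $x$. We claim that
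\begin{equation}\label{eq:bad}
\Pr_{U,x}[x\text{ is $h$-bad}]\le\frac{6k(h+1)}{N+1}.
\end{equation}
By exchangeability, it suffices to fix $N+1$ points and count the positions that are $h$-bad with respect to the other $N$. Suppose there is one. Then there is a set $T$ of at most $h+1$ positions outside which the true labeling is admissible.

Let $i\notin T$ be bad, with witness $y$. The correct label at $i$ requires at most $2h+1$ deletions: delete $T$ and the positions where $y$ is wrong. So the wrong label also requires at most $2h+1$ deletions. Deleting the errors of $y$ as well, we get a set $T_i\not\ni i$ of at most $3h+1$ positions, outside which the true labeling flipped at $i$ is admissible.

Draw arcs from $i$ to the members of $T_i$. A digraph of out-degree at most $3h+1$ can be properly colored with $6h+3$ colors. If $k$ bad positions outside $T$ had the same color, none of the patterns in the star around their true labels would be forbidden. Hence there are at most $h+1+(k-1)(6h+3)\le6k(h+1)$ bad positions. This proves \eqref{eq:bad}.

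Now condition on the rules, and suppose that $F_{r_*}$ is kept. Almost surely $(r_*,f(U))$ is a candidate. By Lemma~\ref{lem:star} and Sauer's lemma, $Y_r$ has at most $(hk+1)^k$ members at distance $h$ from $f(U)$. Given $U$, one of them is selected with probability at most $(w_r/w_{r_*})(hk+1)^ke^{-\eps h/2}$. Multiply by \eqref{eq:bad} and sum over $h$ and $r$. The conditional expected error is at most
\[
\frac{2}{w_{r_*}(N+1)}=\frac{2r_*^2B'_{k_*}}{N+1}.
\]
Since $\E r_*^2<\infty$, we get $e_n(P)=O(1/n)$.
\end{proof}

\section{Lower Bounds}

In this section the learner may receive unlabeled data, and is only assumed to protect the labels. This covers all three models. Each argument uses a single marginal $D$, chosen independently of the learner, so the unlabeled sample can be regarded as internal randomness. We write $e_n(f)$ for the learning curve under the marginal $D$ and the target $f$.

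\subsection{Exponential rates}

Among three distinct concepts, some two agree at a point $x$ and disagree at a point $x'$. Let $D$ be uniform on $\{x,x'\}$. With probability $2^{-n}$ the labeled sample misses $x'$. So one of the two targets has $e_n\ge2^{-n-2}$ infinitely often, and no rate is faster than $e^{-n}$.

\begin{theorem}\label{thm:subexp}
If $\HH$ is infinite, then every purely private learner has a realizable $P$ with $\limsup_n\frac1n\log e_n(P)=0$.
\end{theorem}

\begin{proof}
Take a sequence of distinct concepts and a countable set on which they are all distinct. Let $D$ have full support on this set. By compactness, a subsequence $f_j$ converges there pointwise to some $f$. Then $f$ is realizable, and we may assume that $\Delta_j=\|f_j-f\|$ is positive. Also $\Delta_j\to0$.

If $e_n(f_j)\not\to0$ for some $j$, we are done. Otherwise fix $j$, and let $E$ be the event that the output is within $\Delta_j/2$ of $f_j$. For large $n$, and then all large $m$, it has probability at least $3/4$ under $f_j$. Label the same points by $f$ and by $f_j$. With probability at least $3/4$, at most $4n\Delta_j$ labels differ. By \eqref{eq:group}, the event $E$ has probability at least $\frac12e^{-4\eps n\Delta_j}$ under $f$. On $E$ the error with respect to $f$ is at least $\Delta_j/2$. Therefore $\liminf_n\frac1n\log e_n(f)\ge-4\eps\Delta_j$ for every $j$.
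\end{proof}

\subsection{Lower bounds from trees}

A marginal supported on a single branch of a tree would reveal that branch to a learner with unlabeled data. We use instead a set of targets that is hard in every neighborhood.

\begin{lemma}\label{lem:K}
Suppose that $\HH$ has an infinite tree, and let $\X_0$ be its countable set of points. There is a nonempty compact set $K\subseteq\{0,1\}^{\X_0}$, contained in the closure of $\HH|_{\X_0}$, with the following property. For every nonempty relatively open $O\subseteq K$, there are arbitrarily deep nodes $(x,\Pi)$ such that members of $O$ realize every pattern of $\Pi$ on $x$.
\end{lemma}

\begin{proof}
Consider the labelings in the closure of $\HH|_{\X_0}$ that are consistent with an infinite branch. They form a compact set, and the map $\phi$ that sends such a labeling to its branch is continuous. It is onto by compactness. By Zorn's lemma and compactness of the fibers, there is a minimal closed subset $K$ on which $\phi$ is still onto.

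If $O\subseteq K$ is nonempty and open, then $\phi(K\setminus O)$ is a proper closed set of branches. So it misses all branches through some node $v$. Each of those branches has a preimage in $O$. Every node below $v$ therefore has the required property.
\end{proof}

\begin{theorem}\label{thm:lower}
Every learner has a realizable $P$ with $e_n(P)>b(n)$ infinitely often, in each of the following cases.
\begin{enumerate}
\item $\HH$ has an infinite Littlestone tree, and $b(n)=1/(20n)$.
\item $\HH$ has an infinite VCL tree, and $b$ is any function tending to zero.
\item $\HH$ has an infinite star tree, the learner is $(\eps,n^{-a})$-label-private with $0<a\le1$, and $b(n)=c\log(n)/(13n)$, where $c=a/(16\eps)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $K$ from Lemma~\ref{lem:K}. Let $O_1,O_2,\dots$ list its nonempty clopen subsets, each infinitely often. Fix a point $z_0\in\X_0$.

\emph{The marginal.} We construct $D$ in stages. At stage $j$, shrink $O_j$ to a nonempty open set whose members all agree on $z_0$ and on the points used at earlier stages. Choose a node $(x,\Pi)$ whose patterns are realized by targets $f_\pi$ in that set. Write $k$ for its number of points, with $k\ge3$ in case 3. These points are distinct. None has been used before, since each receives both labels. Give each of them mass $\alpha=p_j/k$, and choose a sample size $n_j\ge j$. The values of $p_j$, $k$ and $n_j$ are specified below.

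We require $p_1\le1/2$ and $p_{j+1}\le\frac12\min\{\alpha,1/(4n_j)\}$. The stages after $j$ then have total mass at most $\min\{\alpha,1/(4n_j)\}$. Put the remaining mass on $z_0$. Every $f\in K$ is realizable under this marginal.

We will show that, at every stage and for every $m$, the expected error at $n=n_j$ averaged over $\pi\in\Pi$ is at least a fixed number exceeding $b(n_j)$. Since $\Pi$ is finite, this gives
\begin{equation}\label{eq:stage}
e_{n_j}(f)>b(n_j)\quad\text{for some }f\in O_j .
\end{equation}

\emph{Cases 1 and 2.} In case 1, take $n_j$ large and $p_j=1/(4n_j)$. In case 2, choose $p_j$ first, then $n_j$ with $b(n_j)<p_j/4$, and then $k\ge4n_j$. In both cases $\Pi=\{0,1\}^k$ and $\alpha\le1/(4n_j)$.

Fix a point $x_i$ of the node. With probability at least $1/2$, the labeled sample misses $x_i$ and all later stages. On this event, two targets whose patterns differ only at $x_i$ produce the same sample. So, on average over $\pi$, the learner errs at $x_i$ with probability at least $1/4$. The average error is at least $p_j/4>b(n_j)$.

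\emph{Case 3.} Choose $p_j$, then a sufficiently large $k\ge1/p_j$, and put $n=n_j=\lfloor c\log(k)/\alpha\rfloor$. Since $k^{-2}\le\alpha\le k^{-1}$, we have $k\le n\le k^3$.

Let $f_i$ be the target that flips coordinate $i$ of the center. Let $f_0$ label $x$ by the center, and agree with the targets on $z_0$ and the earlier stages. It need not be realizable. Let $E_i$ be the event that the output agrees with $f_i$ on all of $x$. These events are disjoint.

Labeling the same sample by $f_i$ and by $f_0$ changes at most $2n\alpha$ labels in expectation. So it changes at most $s=8c\log k$ labels with probability at least $3/4$. By \eqref{eq:group}, and since $e^{\eps s}=k^{a/2}$,
\[
\frac1k\sum_{i=1}^k\Pr_{f_i}[E_i]\le\frac14+k^{a/2}\Big(\frac1k+\frac{s}{k^a}\Big)\le\frac12
\]
for large $k$. Outside $E_i$, the error under $f_i$ is at least $\alpha$. The average error is therefore at least
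\[
\frac\alpha2\ge\frac{c\log k}{4n}\ge\frac{c\log n}{12n}>b(n).
\]

\emph{Passing to a single target.} Coupling the samples gives $|e_n(f)-e_n(f')|\le(n+1)\|f-f'\|$. Hence the sets
\[
K_N=\{f\in K:\ e_n(f)\le b(n)\text{ for all }n\ge N\}
\]
are closed. By \eqref{eq:stage}, each has empty interior in $K$. By the Baire category theorem, some $f\in K$ belongs to none of them.
\end{proof}

Together with Sections~\ref{sec:semi} and~\ref{sec:label}, this proves Theorems~\ref{thm:main} and~\ref{thm:approx}.

\section{Supervised Learning}

A purely private learner must sample from a law that has bounded density with respect to a fixed prior. The next lemma shows that a prior can serve only countably many targets.

\begin{lemma}\label{lem:countable}
Let $\mu$ be a distribution over descriptions of classifiers, and let $\beta>0$. Only countably many $f:\X\to\{0,1\}$ satisfy
\[
\mu\{g:\ Q(g\ne f)\le1/4\}\ge\beta
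\]
for every finitely supported distribution $Q$ on $\X$.
\end{lemma}

\begin{proof}
Let $\Phi\subseteq L^2(\mu)$ be the set of probability densities bounded by $1/\beta$. It is convex and weakly compact. Fix $f$ as in the statement. For each $Q$, conditioning $\mu$ on the displayed event gives $\varphi\in\Phi$ with $\int\varphi(g)Q(g\ne f)\,d\mu\le1/4$. By the minimax theorem, for each finite set of points there is a $\varphi\in\Phi$ with
\[
\int\varphi(g)\,\mathbf 1[g(x)\ne f(x)]\,d\mu\le\frac14
\]
at every point $x$ of the set. These conditions are weakly closed, so some $\varphi_f\in\Phi$ satisfies them for all $x\in\X$.

If two such functions $f$ and $f'$ differ at $x$, then $\big|\int(\varphi_f-\varphi_{f'})(g)\,g(x)\,d\mu\big|\ge1/2$. So $\varphi_f$ and $\varphi_{f'}$ are at distance at least $1/2$ in $L^2(\mu)$. This space is separable, because descriptions lie in a standard Borel space.
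\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sup}]
The finite case has already been proved. Suppose that $\overline\HH=\{h_1,h_2,\dots\}$ is countably infinite. It is compact and countable, hence metrizable. So its members are pointwise limits of sequences from $\HH$, and are Borel.

Given a realizable $P$, take concepts with summable errors and pass to a convergent subsequence. By the Borel--Cantelli lemma, its limit $h_{j_*}$ has error zero. Run the exponential mechanism with weights $w(h_j)=e^{-j(\psi(n)+1)}$. By Lemma~\ref{lem:em}(1), the indices after $j_*$ have total probability $O(e^{-\psi(n)})$. Each of the finitely many earlier indices with positive error has probability at most
\[
e^{j_*(\psi(n)+1)-\kappa n\err(h_j)}=e^{-\Omega(n)}.
\]
Theorem~\ref{thm:subexp} supplies the matching lower bound.

Now suppose that $\overline\HH$ is uncountable. Fix $R(n)\to0$ and a purely private learner that also receives $m(n)$ unlabeled examples. Let $\mu_n$ be its output law on some fixed input, and put $\beta_n=\frac12e^{-\eps(n+m(n))}$. By \eqref{eq:group}, an event of $\mu_n$-measure less than $\beta_n$ has probability less than $1/2$ on every input.

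By Lemma~\ref{lem:countable}, some $f\in\overline\HH$ fails the condition of that lemma for all the pairs $(\mu_n,\beta_n)$. So for each $n$ there is a finitely supported $Q_n$ such that, on every input, the output $g$ satisfies $Q_n(g\ne f)>1/4$ with probability at least $1/2$.

Choose $n_1<n_2<\cdots$ with $R(n_j)\le2^{-j}/8$. Let $D=\sum_{j\ge1}2^{-j}Q_{n_j}$, with labels given by $f$. This distribution is realizable, because its support is countable and $f\in\overline\HH$. At sample size $n_j$, the expected error is at least $2^{-j}/8\ge R(n_j)$.
\end{proof}

\end{document}
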